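# Sharp Rates for Functional Synthetic Controls in Wasserstein Space: What the Projection Step Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional synthetic control estimators of Okano and Kurisu (2026) form one weighted average of the control outcomes and project it onto the outcome space. We determine how far this scheme can be improved for distributions on $[0,1]$. We assume $N$ i.i.d. units, an affine autoregression with bounded operator norm, and a Lipschitz mean quantile function. Weights are computed from pre-treatment data, and the risk is the excess mean squared Wasserstein prediction error. With one weighted average, the optimal rate is $N^{-1/2}$, whatever map replaces the projection. The optimal rate over all estimators is $N^{-2/3}$. For each fixed number $q$ of weighted averages, we find the optimal rate up to logarithms, both for affine and for arbitrary recombination. The two exponents differ for every $q\ge2$. For $q=2$ they are $3/5$ and $(27+\sqrt{15})/51$. The faster rate is attained by a linear recombination followed by the projection.

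## 1 Introduction

A synthetic control is a weighted average of untreated units that stands in for the missing outcome of a treated unit (Abadie et al., 2010). Its weights are learned before treatment, and they may be negative when a regression adjustment is added (Ben-Michael et al., 2021).

The method now covers outcomes that are distributions (Gunsilius, 2023) or points of a geodesic space (Kurisu et al., 2025, 2026). Okano and Kurisu (2026), henceforth OK, treat metric spaces that are isometric to a closed convex subset of a Hilbert space. They average in the Hilbert space, project onto the subset, and bound the error by the pre-treatment fit and the norm of the weights.

These upper bounds leave two questions open. First, all features of the outcome share one weight vector, and the cost of this restriction is unknown. Second, the analysis uses only the fact that the projection does no harm. It does not show whether the projection can improve the rate, or whether another nonlinear step would do better.

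In this paper, we answer both questions for the Wasserstein space on $[0,1]$, under the i.i.d. autoregressive model of Section 2. We let an estimator form $q$ synthetic controls and recombine them. For fixed $q$, the optimal risk is $N^{-\rho}$ up to logarithms, with $\rho$ as follows.

| Number of synthetic controls | 1 | 2 | 3 | 4 | unrestricted |
|---|---|---|---|---|---|
| Affine recombination | 0.5 | 0.6 | 0.6364 | 0.6522 | 2/3 |
| Arbitrary recombination | 0.5 | 0.6054 | 0.6398 | 0.6540 | 2/3 |

The second row consists of algebraic numbers determined by the equation $x+x^{1-q}=8$. It is attained with the projection of OK as the only nonlinear step after averaging. Thus every weighting estimator in the class of OK is polynomially suboptimal in this model. Their projection cannot improve the rate when $q=1$. It does improve the rate when $q\ge2$, and no other map gives a better exponent.

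The closest earlier idea is the multilevel ridge regression of Jin et al. (2023), who regularize different output frequencies differently when learning an operator. Chen and Sanz-Alonso (2026) also study multiscale operator learning. Our unprojected estimator and its schedule adapt the idea of Jin et al. Common and outcome-specific synthetic control weights are compared under factor models by Sun et al. (2023). The rate $N^{-2/3}$ is that of regression with one derivative (Stone, 1982), and it arises in a different distributional regression model in Ghodrati and Panaretos (2022).

To our knowledge, the second row has no counterpart in this work. Its upper bound stores several resolutions in one weight vector, in the spirit of superposition coding (Cover, 1972), and lets monotonicity separate them. Its lower bound therefore cannot count regularization levels. It must cover arbitrary weights and arbitrary measurable recombinations, which we do by a determinant exchange argument.

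Section 2 gives the model, Section 3 constructs the estimators, and Section 4 states the optimal rates. Section 5 discusses limitations. Auxiliary results and proofs are in the Appendix.

## 2 Setup

### 2.1 Distributional Outcomes and the Autoregressive Model

There are $N$ units, $T_0$ pre-treatment periods and one post-treatment period $T$. Only unit 1 is treated. Outcomes are distributions on $[0,1]$ with the 2-Wasserstein metric. Quantile functions identify this space isometrically with the closed convex set
$$\mathcal Y=\{y\in\mathcal H:\ y\text{ is nondecreasing},\ 0\le y\le1\},\qquad \mathcal H=L^2([0,1]).$$
Let $\Pi$ be the metric projection onto $\mathcal Y$. Write $X_i=(Y_{i1},\dots,Y_{iT_0})\in\mathcal Y^{T_0}$ for the history of unit $i$, and $Y_i\in\mathcal Y$ for its untreated outcome at time $T$. The data are $X=(X_1,\dots,X_N)$ and $Y_2,\dots,Y_N$. Fix $L,\Lambda>0$.

**Assumption 1** (Autoregressive model). *The pairs $(X_i,Y_i)$ are i.i.d., and*
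$$\theta_i:=E[Y_i\mid X_i]=\mu+BX_i$$
*for some $\mu\in\mathcal H$ and some linear $B:\mathcal H^{T_0}\to\mathcal H$ with $\|B\|_{\rm op}\le L$.*

**Assumption 2** (Regular Fréchet mean). *The function $E[Y_1]$ is $\Lambda$-Lipschitz on $[0,1]$.*

The risk of an estimator $\hat Y$ is $E\|\hat Y-\theta_1\|^2$. This equals its mean squared prediction error for $Y_1$ minus the irreducible term $E\|Y_1-\theta_1\|^2$.

**Remark 1** (Connection with the model of OK). Assumption 1 is an i.i.d. version of their autoregressive model. We add an intercept, which cancels for weights that sum to one. Their Theorem 1 is stated with the Hilbert–Schmidt norm of $B$, but its proof needs only the operator norm. The latter also admits simple dynamics such as $BX_i=Y_{iT_0}/2$. The operators in our lower bounds have finite rank, so they are of the integral form used by OK. The choice of norm matters for the rates; see Remark 3.

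### 2.2 Classes of Estimators

A *$q$-control estimator* has the form
$$\hat Y=F(X;W_1,\dots,W_q),\qquad W_r=\sum_{i=2}^N\gamma_{ri}(X)\,Y_i .$$
The real weights $\gamma_{ri}$ and the $\mathcal H$-valued map $F$ are arbitrary measurable functions, and both may use independent randomization. The estimator is *affine* if $F$ is continuous and affine in $(W_1,\dots,W_q)$.

Let $R_q$ be the minimax risk of $q$-control estimators under Assumptions 1 and 2. Define $R_q^{\rm aff}$ in the same way for affine $q$-control estimators, and $R_\infty$ for all estimators. Note that $R_\infty=R_{N-1}$.

**Example 1.** Every generic weighting estimator of OK is a 1-control estimator. This includes their ridge augmented estimator with any basis, any truncation level and the cross-validated penalty, modified by projection or by rearrangement.

Below, $c$ and $C$ are positive constants depending only on $T_0,L,\Lambda$. In Theorem 2 and its proof they may also depend on $q$.

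## 3 Superposed Synthetic Controls

### 3.1 Ridge Weights with Leverage Trimming

Fix a resolution $k\ge1$, and put $\lambda=N/k^2$ and $Z_i=(1,X_i)$. For $G\subset\{1,\dots,N\}$, let $S_G=\sum_{i\in G}Z_i\otimes Z_i$. The leverage of $i\in G$ is $\langle Z_i,(S_G+\lambda)^{-1}Z_i\rangle$.

Start with all units and repeatedly delete a unit of largest leverage, breaking ties uniformly at random. Stop just before unit 1 is deleted. For the remaining set $G$, define
$$w_i=\langle Z_1,(S_G+\lambda)^{-1}Z_i\rangle1\{i\in G\},\qquad \gamma_i^{(k)}=w_i+\frac{1-\sum_{l\ge2}w_l}{N-1},\qquad \hat Y^{(k)}=\sum_{i\ge2}\gamma^{(k)}_iY_i .$$
The weights $(\gamma_i^{(k)})_{i\ge2}$ sum to one. The deletions control the largest weight.

For a power of two $m$, the *$m$-cells* are the intervals $[(j-1)/m,j/m)$, $1\le j\le m$. Let $P_m$ be the operator that averages over each $m$-cell, and put $P_0=0$ and $P_\infty=I$.

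**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) If $0\le m'\le m\le\infty$ and $m\ge1$, then*
$$E\|(P_m-P_{m'})(\hat Y^{(k)}-\theta_1)\|^2\le C\left\{\frac{m\wedge k}{k^2}+\frac{k}{N(m'\vee1)}\right\}.$$

*(b) If Assumption 2 also holds and $1\le m\le N^{2/3}$, then $E\|(I-P_m)\hat Y^{(k)}\|_\infty\le Ck/m$.*

By part (a), fine features of the outcome carry less noise and can afford a larger $k$. By part (b), a synthetic control with small $k$ has no large fine features.

### 3.2 Superposition and Projection

Choose $J\ge q$, resolutions $1\le k_1\le\dots\le k_J$, and powers of two $m_1\le\dots\le m_{J-1}$. Put $m_0=0$, $m_J=\infty$ and $Q_j=P_{m_j}-P_{m_{j-1}}$. Congruences below are modulo $q$, indices lie in $\{1,\dots,J\}$, and $r(j)\in\{1,\dots,q\}$ is the residue of $j$. Define
$$\eta_j=\sum_{l\equiv j,\ l\ge j}k_l^{-1/2},\qquad W_r=\frac1{\eta_r}\sum_{l\equiv r}k_l^{-1/2}\,\hat Y^{(k_l)},\qquad \hat Y^{\rm sup}=\sum_{j=1}^J\frac{\eta_{r(j)}}{\eta_j}\,Q_jW_{r(j)} .$$
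Each $W_r$ is one weighted average whose weights sum to one. Hence $\hat Y^{\rm sup}$ is an affine $q$-control estimator.

When $J=q$, band $j$ is simply estimated by $Q_j\hat Y^{(k_j)}$. When $J>q$, bands $j>q$ also receive an amplified contribution from coarser resolutions stored in the same vector. The projection suppresses this contribution.

**Lemma 2.** *Suppose Assumption 1 holds, and let*
$$V_j=\frac{m_j\wedge k_j}{k_j^2}+\frac{k_j}{N(m_{j-1}\vee1)} .$$

*(a) If $J=q$, then $E\|\hat Y^{\rm sup}-\theta_1\|^2\le C\sum_jV_j$.*

*(b) If Assumption 2 also holds and $m_{J-1}\le N^{2/3}$, then*
$$E\|\Pi\hat Y^{\rm sup}-\theta_1\|^2\le CJ^2\sum_{j=1}^JV_j+CJ\sum_{j=q+1}^J\frac{\sqrt{k_jk_{j-q}}}{m_{j-1}^2}.$$

## 4 Optimal Rates

### 4.1 Rates with One Synthetic Control

**Theorem 1.** *Under Assumptions 1 and 2, for all sufficiently large $N$,*
$$cN^{-1/2}\le R_1\le R_1^{\rm aff}\le CN^{-1/2},\qquad cN^{-2/3}\le R_\infty\le CN^{-2/3}.$$
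*The same bounds hold if Assumption 2 is dropped.*

**Remark 2** (Sharpness of the bound of OK). For weights that sum to one, the decomposition behind their Theorem 1 bounds the risk by
$$L^2E\Big\|X_1-\sum_{i\ge2}\gamma_iX_i\Big\|^2+E\|\gamma\|_2^2 .$$
The estimates in the proof of Lemma 1 make this $O(N^{-1/2})$ for $\gamma^{(\sqrt N)}$. Their bound thus gives the best worst-case rate available to their class of estimators. The class itself is suboptimal.

**Remark 3** (Hilbert–Schmidt dynamics). If $\|B\|_{\rm HS}\le L$, the first term in Lemma 1(a) can be replaced by $k^{-2}$, by (3) below. One synthetic control with $k=N^{1/3}$ then attains $N^{-2/3}$. The gaps in this paper therefore require that the Hilbert–Schmidt norm not be uniformly bounded.

### 4.2 Rates with Several Synthetic Controls

Let $x_q$ be the unique solution in $[7,8)$ of $x+x^{1-q}=8$. Define
$$s_q=\Big(2^q-\frac13\Big)\frac{x_q-1}{x_q-2}-1,\qquad \rho(s)=\frac{2s}{3s+1}.$$

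**Theorem 2.** *Fix $q\ge1$. Under Assumptions 1 and 2, for all sufficiently large $N$,*
$$\text{(a)}\qquad c(\log N)^{-8}N^{-\rho(2^q-1)}\le R_q^{\rm aff}\le CN^{-\rho(2^q-1)},$$
$$\text{(b)}\qquad c(\log N)^{-8}N^{-\rho(s_q)}\le R_q\le C(\log\log N)^3N^{-\rho(s_q)}.$$
*For suitable $(k_j,m_j)$, the upper bounds are attained by $\hat Y^{\rm sup}$ and $\Pi\hat Y^{\rm sup}$, respectively.*

We have $s_1=1$, and Lemma A.2 gives $2^q-1<s_q<2^{q+1}-1$ for $q\ge2$. This yields the following comparison.

**Corollary 1.** *Fix $q\ge2$. Under Assumptions 1 and 2, both $R_q/R_q^{\rm aff}$ and $R_{q+1}^{\rm aff}/R_q$ tend to zero polynomially in $N$. For $q=2$, the exponents in Theorem 2 are $3/5$ and $(27+\sqrt{15})/51$.*

For $q\ge2$, the projection is thus worth a positive fraction of one more synthetic control. Since $s_q/2^q\to7/6$, this fraction, measured as $\log_2(s_q+1)-q$, tends to $\log_2(7/6)$.

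## 5 Concluding Remarks

Under Assumptions 1 and 2, the largest gain in the exponent comes from using a second weight vector. The further gain from projection is numerically small, but it shows that the constraint on the outcomes carries information that no affine recombination can use.

The rates are worst-case rates for the excess risk, with $T_0$ fixed. Our least favorable histories are two-point distributions, and smoother histories may allow faster rates. We have not determined the logarithmic factors in Theorem 2. We also do not know whether the upper bound in Theorem 2(b) holds without Assumption 2.

## A Auxiliary Results

We use three standard facts.

First, $\Pi$ is nonexpansive. Its variational inequality gives, for $\theta\in\mathcal Y$ and $f\in\mathcal H$,
$$\|\Pi(\theta+f)-\theta\|^2\le\langle f,\Pi(\theta+f)-\theta\rangle. \tag{1}$$

Second, the oscillations of any $y\in\mathcal Y$ over the $m$-cells sum to at most one. Hence
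$$\|(I-P_m)y\|^2\le\frac1{4m},\qquad\|(I-P_m)y\|_{L^1}\le\frac1m. \tag{2}$$

Third, an $a\times b$ matrix with independent mean-zero entries in $[-1,1]$ has operator norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).

The next lemma is a form of the van Trees inequality (Gill and Levit, 1995).

**Lemma A.1.** *Let the vector $\omega$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. For every matrix $A$, vector $a$ and bounded measurable $f$,*
$$E\{a'\omega-f(A\omega)\}^2\ge\pi^{-2}\min_v\|a-A'v\|_2^2 .$$

*Proof.* Let $h$ be the projection of $a$ onto $\ker A$, and let $g(\omega)=a'\omega-f(A\omega)$. Then $g(\omega+th)=g(\omega)+t\|h\|_2^2$. The joint density $p$ is continuously differentiable with compact support. Differentiating $\int g(\omega)p(\omega-th)\,d\omega$ at $t=0$ gives $\|h\|_2^2=-\int g\,h'\nabla p$. Each coordinate has Fisher information $\pi^2$. The Cauchy–Schwarz inequality therefore gives $\|h\|_2^4\le\pi^2\|h\|_2^2Eg^2$. ∎

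**Lemma A.2.** *Let $x=x_q$, $\sigma=\sum_{l=1}^{q-1}x^{-l}$ and $d_l(\alpha)=\{1-\alpha(2^l-1)\}/2$. Then $\sigma<1/6$ and*
$$d_q(\alpha)-\sum_{l=1}^{q-1}x^{-l}d_l(\alpha)=\tfrac12(1-\sigma)(1-\alpha s_q).$$
*Moreover, $2^q-1<s_q<2^{q+1}-1$ for $q\ge2$.*

*Proof.* Summing geometric series and using $x^{1-q}=8-x$ gives
$$1-\sigma=\frac6{x-1},\qquad 2^q-\sum_{l=1}^{q-1}(2/x)^l=\frac{6\cdot2^q-2}{x-2}.$$
Hence $(1-\sigma)s_q=2^q-1-\sum_{l=1}^{q-1}x^{-l}(2^l-1)$. All claims follow from this identity and $x\ge7$. ∎

## B Proofs

### B.1 Proofs for Section 3

**Proof of Lemma 1.** Let $h=w_1\in[0,1)$ and
$$\delta=Z_1-\sum_{i\in G}w_iZ_i=\lambda(S_G+\lambda)^{-1}Z_1 .$$
Then $\sum_{i\ge1} w_i^2\le h$ and $\|\delta\|^2\le\lambda h$. Unit 1 has the largest leverage in $G$, so the Cauchy–Schwarz inequality gives $|w_i|\le h$.

Continue the deletions until no unit remains. Let $h_i$ and $\delta_i$ be the analogous quantities for unit $i$ at its deletion. We telescope as in online regression (Vovk, 2001; Azoury and Warmuth, 2001). Deleting $i$ multiplies $\det(I+S_G/\lambda)$ by $1-h_i$. It also increases $(S_G+\lambda)^{-1}$ by $\delta_i\otimes\delta_i/\{\lambda^2(1-h_i)\}$. With $S=\sum_{i=1}^NZ_i\otimes Z_i$, it follows that
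$$\sum_ih_i\le\log\det(I+S/\lambda),\qquad\sum_i\delta_i\otimes\delta_i\preceq\lambda I .$$

By (2), the eigenvalues of $S$ after the first $1+T_0m$ sum to at most $NT_0/m$. Also $\operatorname{tr}S\le N(1+T_0)$. So the $j$-th eigenvalue is at most $CN/j^2$, and the log determinant is at most $\sum_j\log(1+Ck^2/j^2)\le Ck$. Exchangeability of the units now gives
$$Eh\le Ck/N,\qquad E[\delta\otimes\delta]\preceq k^{-2}I,\qquad E\|\delta\|^2\le C/k. \tag{3}$$

For part (a), write $\theta_i=\tilde BZ_i$. Since $\|\mu\|\le1+L\sqrt{T_0}$, we have $\|\tilde B\|_{\rm op}\le C$. Let $\delta^0$ be the first coordinate of $\delta$, so that $1-\sum_{i\ge2}w_i=h+\delta^0$. With $\bar Y$ the mean of $Y_2,\dots,Y_N$,
$$\theta_1-\hat Y^{(k)}=\tilde B\delta-\delta^0\bar Y+h(\theta_1-\bar Y)-\sum_{i\ge2}w_i(Y_i-\theta_i).$$
Apply $Q=P_m-P_{m'}$, which has rank at most $m$. By (3), the first two terms have mean square at most $C(m\wedge k)/k^2$. By (2), $\|Q(y-y')\|^2\le1/(m'\vee1)$ for $y,y'\in\mathcal Y$. The errors $Y_i-\theta_i$ are conditionally independent and centered. Each of the last two terms therefore has mean square at most $Eh/(m'\vee1)$.

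For part (b), note that $\|\gamma^{(k)}\|_\infty\le h+(h+|\delta^0|)/(N-1)$. This is at most $C$ and has mean at most $Ck/N$. Let $O_j$ be the sum, over $i\ge2$, of the oscillation of $Y_i$ on the interior of the $j$-th $m$-cell. Then
$$\|(I-P_m)\hat Y^{(k)}\|_\infty\le\|\gamma^{(k)}\|_\infty\max_jO_j .$$
Each $O_j$ is a sum of independent $[0,1]$-valued variables, and $EO_j\le\Lambda N/m$ by Assumption 2. Thus $Ee^{O_j}\le e^{2\Lambda N/m}$. Outside an event of probability at most $me^{-N^{1/3}}$, we have $\max_jO_j\le2\Lambda N/m+N^{1/3}\le CN/m$. On that event we use $O_j\le N$. Taking expectations proves (b). ∎

**Proof of Lemma 2.** Part (a) follows from Lemma 1(a) and the orthogonality of the bands.

For part (b), put $a_{jl}=k_l^{-1/2}/\eta_j\le\sqrt{k_j/k_l}$. Since $\sum_{l\equiv j,\,l\ge j}a_{jl}=1$, we have $\hat Y^{\rm sup}=\theta_1+e+f$, where
$$e=\sum_j\sum_{l\equiv j,\ l\ge j}a_{jl}Q_j(\hat Y^{(k_l)}-\theta_1),\qquad f=\sum_j\sum_{l\equiv j,\ l<j}a_{jl}Q_j\hat Y^{(k_l)} .$$
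By Lemma 1(a), the $(j,l)$ term of $e$ has mean square at most $CV_j$. Hence $E\|e\|^2\le CJ^2\sum_jV_j$.

Let $y=\Pi(\theta_1+f)$, so that $\|\Pi\hat Y^{\rm sup}-\theta_1\|\le\|e\|+\|y-\theta_1\|$. The $(j,l)$ term $f_{jl}$ of $f$ is annihilated by $P_{m_{j-1}}$. By (1) and (2),
$$\|y-\theta_1\|^2\le\sum_{j,l}\langle f_{jl},(I-P_{m_{j-1}})(y-\theta_1)\rangle\le\sum_{j,l}\frac{2\|f_{jl}\|_\infty}{m_{j-1}} .$$
We have $Q_j=P_{m_j}(I-P_{m_{j-1}})$, and averaging does not increase the supremum norm. Lemma 1(b) thus gives $E\|f_{jl}\|_\infty\le C\sqrt{k_jk_l}/m_{j-1}$. Finally, $k_l\le k_{j-q}$ for every term of $f$. ∎

### B.2 Proofs of the Upper Bounds in Section 4

**Proof of the upper bounds in Theorem 1.** For $R_1^{\rm aff}$, apply Lemma 2(a) with $J=q=1$ and $k_1=\sqrt N$. For $R_\infty$, take $J=q=\lceil\log_2N\rceil$, $m_j=2^j$ for $1\le j<J$, and $k_j=(4^jN)^{1/3}$. Then $V_j\le CN^{-2/3}2^{-j/3}$ for all $j\le J$. Neither argument uses Assumption 2. ∎

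**Proof of the upper bounds in Theorem 2.** Let $s=2^q-1$ for part (a) and $s=s_q$ for part (b). Put $\alpha=1/s$ and $M=N^{\rho(s)}$, so that $N=M^{(3+\alpha)/2}$.

Given $1/2=d_0\ge d_1\ge\dots\ge d_J\ge0$, set $k_j=M^{1-d_j}$. For $1\le j<J$, let $m_j$ be the largest power of two not exceeding $M^{1-2d_j}$. Then $m_j\le N^{2/3}$. Substitution shows that $V_j\le C/M$ for all $j$, provided that
$$2d_{j-1}-d_j\le\frac{1+\alpha}2\quad(1\le j\le J),\qquad d_J\log N\le1. \tag{4}$$
For $j\le q$, take $d_j=d_j(\alpha)$ from Lemma A.2, which gives equality in the first condition. If $s=2^q-1$, then $d_q=0$. So $J=q$ proves part (a), and also part (b) for $q=1$.

Now let $q\ge2$, $s=s_q$ and $x=x_q$. By Lemma A.2, $d_1>\dots>d_q>0$, and the relation
$$d_j=\sum_{l=1}^{q-1}x^{-l}d_{j-q+l} \tag{5}$$
holds at $j=q$. Use (5) to define $d_j$ for $j>q$. By induction, the sequence is positive and decreasing, and $d_j\le d_{j-q+1}/6$ for $j\ge q$. In particular $d_q\le1/12$. Thus (4) holds for some $J$ with $q\le J\le C\log\log N$.

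For $j>q$, comparing (5) at $j-1$ and at $j$ gives
$$d_j+d_{j-q}=(x+x^{1-q})d_{j-1}=8d_{j-1}.$$
Hence $\sqrt{k_jk_{j-q}}/m_{j-1}^2\le4/M$. Lemma 2(b) bounds the risk by $CJ^3/M$. ∎

### B.3 Proofs of the Lower Bounds in Section 4

We first show that a small risk forces the span of the weight vectors to contain vectors with prescribed behavior. We then show that $q$ dimensions cannot hold them all.

Let $U_1,\dots,U_N$ be i.i.d. uniform on $[0,1]$, and let every pre-treatment outcome of unit $i$ be $1_{[U_i,1]}$. Fix a $q$-control estimator with maximal risk $R$. Let $\mathcal V\subset\mathbb R^{N-1}$ be the span of its weight vectors. All our models share this design, so $\mathcal V$ is the same random subspace in each.

Put $\ell=\log N$. From now on, $k,K,m,n$ denote powers of two not exceeding $N$. Let $\varphi_{kc}(u)=(1-|ku-c|)_+$ for $c=0,\dots,k$. Let $F_k$ be the sum of the two functions $\varphi_{kc}$ centered at the endpoints of the $k$-cell containing $U_1$. Then $0\le F_k\le1=F_k(U_1)$. For $w\in\mathbb R^{N-1}$, define
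$$t_k(w)=\sum_{i\ge2}w_iF_k(U_i),\qquad e_{kc}(w)=\sum_{i\ge2}w_i\varphi_{kc}(U_i)-\varphi_{kc}(U_1),\qquad v_n(w)=\sum_{i\ge2:\,F_n(U_i)>0}w_i^2 .$$
Thus $t_k(w)-1$ is a sum of two of the $e_{kc}(w)$. Let $N_k=\#\{i\ge2:F_k(U_i)>0\}$. Then
$$EN_k\le3N/k,\qquad t_k(w)^2\le N_kv_n(w)\quad\text{for }k\ge n. \tag{6}$$

**Lemma B.1.** *Let $n\le m$, and let $\mathcal K$ be a nonempty set of scales $k$. Put $\tau_k=\min\{k/m,\ n/m,\ \sqrt{mn}/k\}$ and*
$$D_{m,n}=\min_{w\in\mathcal V}\frac1n\Big[\sum_{k\in\mathcal K}\tau_k^2\{t_k(w)-1\}^2+\frac{n^2}{m^2}v_n(w)\Big].$$
*Then $ED_{m,n}\le C|\mathcal K|^2\ell^2(R+N^{-2})$. If $m=n$, then $ED_{m,n}\le C|\mathcal K|^2R$. The constants do not depend on $q$.*

*Proof.* We may assume that the estimator takes values in $\mathcal Y$.

*Step 1: the prior.* Let $g(t)=\min\{1,(t+3)_+/6\}$ and $n_k=k\wedge n$. For $1\le j\le m$, consider the $n_k$-cell that contains the $j$-th $m$-cell. Let $\mathcal C_{kj}$ be the set of $c$ such that $c/k$ lies in its closure, and put $\mathcal C_{k0}=\emptyset$. Let all $\omega_{kcj}$ and $\xi_{ij}$ be independent with the density of Lemma A.1. For $0\le j\le m$, set
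$$y^k_{ij}=g\big(n_k(j/m-U_i)\big)+\frac{\tau_k}{12}\sum_{c\in\mathcal C_{kj}}\omega_{kcj}\varphi_{kc}(U_i)\qquad(k\in\mathcal K),$$
$$y^0_{ij}=g\big(n(j/m-U_i)\big)+\frac{n}{12m}\,\xi_{ij}\,1\{|j/m-U_i|\le2/n\}.$$
Define
$$Y_i=\kappa\sum_{k\in\mathcal K\cup\{0\}}\sum_{j=0}^my^k_{ij}\,\varphi_{mj}.$$
Here $\kappa=c_0/|\mathcal K|$ if $m=n$, and $\kappa=c_0/(|\mathcal K|\ell)$ otherwise, for a small constant $c_0$. The array $\omega$ indexes the model, and $\xi$ is the noise. Given $\omega$, the units are i.i.d.

*Step 2: monotonicity and Assumption 2.* Put $n_0=n$. The perturbation in $y^k_{ij}$ is at most $n_k/(12m)$ in absolute value. It vanishes unless $|j/m-U_i|\le2/n_k$. In that case the unperturbed value lies in $[1/6,5/6]$ and differs from each neighboring unperturbed value by $n_k/(6m)$. So $y_{ij}^k$ lies in $[0,1]$ and is nondecreasing in $j$. Hence $Y_i\in\mathcal Y$ for every $\omega$.

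Moreover, $y^k_{ij}-y^k_{i,j-1}$ is at most $n_k/(3m)$ and vanishes unless $|j/m-U_i|\le4/n_k$. Its mean given $\omega$ is therefore at most $3/m$. Assumption 2 follows for small $c_0$.

*Step 3: Assumption 1.* A Lipschitz function $f$ satisfies $f(u)=f(1)-\langle f',1_{[u,1]}\rangle$. So $\sum_jf_j(U_i)\varphi_{mj}$ is an affine function of $1_{[U_i,1]}$. By convexity, its linear part sends $z\in\mathcal H$ to a function of squared norm at most $m^{-1}\sum_j\langle f_j',z\rangle^2$.

For an unperturbed term, $|f_j'|\le n_k/6$, and $f_j'$ is supported on an interval of length at most $6/n_k$. Each point lies in at most $7m/n_k$ of these intervals. The squared operator norm is thus at most $7/6$.

For a perturbation, $\sum_c\langle\varphi_{kc}',z\rangle^2\le4k\|z\|^2$. The coefficients $\omega_{kcj}$ form $n_k$ blocks $\Omega$ of size $(m/n_k)\times(k/n_k+1)$, and each $c$ occurs in at most two blocks. The squared operator norm is thus at most
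$$C\tau_k^2(k/m)\max_\Omega\|\Omega\|_{\rm op}^2 .$$
If $k\le n$ or $m=n$, the Frobenius norm bounds this by $C$. Otherwise, use $\tau_k^2k\le n$, $\tau_k^2k^2\le mn$ and the random matrix bound with $t=\ell$. These give $C\ell^2$ for all $k$, outside a set of $\omega$ of probability at most $4Ne^{-\ell^2}\le CN^{-2}$.

For small $c_0$, Assumption 1 therefore holds outside this set. The loss never exceeds one. So the Bayes risk is at most $R+CN^{-2}$, and at most $R$ when $m=n$.

*Step 4: the Bayes risk.* Take the best linear approximation to $\hat Y$ on the $j$-th $m$-cell, and let $\hat y_j$ be its value at $j/m$. A linear function with end values $a,b$ has squared norm $(a^2+ab+b^2)/(3m)\ge b^2/(4m)$ on that cell. Hence
$$\|\hat Y-\theta_1\|^2\ge\frac1{4m}\sum_{j=1}^m\{\hat y_j-\theta_1(j/m)\}^2. \tag{7}$$
Take one of the $m/n$ indices $j$ whose cell lies in the $n$-cell containing $U_1$. Condition on the design, the randomization, and all $\omega$ and $\xi$ with last index different from $j$. The $q$ averages then depend on the remaining variables only through their values at $j/m$, which are affine in those variables. By Lemma A.1, the conditional mean square of $\hat y_j-\theta_1(j/m)$ is at least
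$$\frac{\kappa^2}{144\pi^2}\min_{w\in\mathcal V}\Big[\sum_{k\in\mathcal K}\tau_k^2\sum_{c\in\mathcal C_{kj}}e_{kc}(w)^2+\frac{n^2}{m^2}v_n(w)\Big].$$
The set $\mathcal C_{kj}$ contains both indices that make up $F_k$. So the minimum is at least $nD_{m,n}/2$. Summing in (7) bounds the Bayes risk below by $c\kappa^2ED_{m,n}$. ∎

**Proof of the lower bounds in Theorem 1.** For $R_\infty$, take $m=n=1$ and $\mathcal K=\{k\}$ with $k\asymp N^{1/3}$. By (6), $D_{1,1}\ge1/(k^2+N_k)$. Jensen's inequality gives $R\ge c/(k^2+3N/k)\ge cN^{-2/3}$.

For $q=1$, choose $K\asymp\sqrt N$. For each $m<K$, take $n=m$ and $\mathcal K=\{m,2m\}$. Let $w^{(m)}$ attain $D_{m,m}$, and put $z_m=(mD_{m,m})^{1/2}$. Then
$$|t_m(w^{(m)})-1|\le z_m,\qquad |t_{2m}(w^{(m)})-1|\le2z_m,\qquad Ez_m^2\le CmR .$$
By Markov's inequality, there is a realization with
$$\sum_{m<K}z_m\le C\sqrt{KR},\qquad z_1^2\le CR,\qquad N_K\le CN/K .$$
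If $\sum_m z_m>1/16$, then $R\ge c/K$ and we are done. Otherwise all $w^{(m)}$ are nonzero, and they are proportional because $\dim\mathcal V\le1$. Hence $t_{2m}(w^{(1)})/t_m(w^{(1)})\ge1-3z_m$. Multiplying these ratios gives $t_K(w^{(1)})\ge3/4$. By (6), $9/16\le N_Kz_1^2\le CNR/K$, so $R\ge cN^{-1/2}$.

Dropping Assumption 2 only enlarges the model. ∎

An affine estimator must use the same weights wherever the steep part of the outcome happens to lie. This gives an extra constraint.

**Lemma B.2.** *For $m\le M\le N$, put*
$$D^{\rm aff}_m=\min_{w\in\mathcal V}\sum_{m\le k\le M}\frac m{k^2}\sum_{c=0}^ke_{kc}(w)^2 .$$
*If the estimator is affine, then $ED_m^{\rm aff}\le C\ell^2R$. A minimizer satisfies, for all $k\le M$,*
$$\{t_k(w)-1\}^2\le3D_m^{\rm aff}\max\{m^2/k,\ k^2/m\}.$$

*Proof.* Use the preceding prior with $n=m$ and $\mathcal K=\{k:m\le k\le M\}$. Add to the model index a shift $a$, uniform on $\{-m,\dots,m\}$. In the definitions of $y_{ij}^k$, replace $j/m$ by $(j+a)/m$ and $\mathcal C_{kj}$ by $\mathcal C_{k,j+a}$. The latter set is empty unless $1\le j+a\le m$. Steps 2 and 3 are unchanged.

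Now $\hat y_j$ is affine in the values $Y_i(j'/m)$. The coefficients of $(Y_i(j/m))_{i\ge2}$ form a vector $w^{(j)}\in\mathcal V$ that does not depend on $a$. For $c\in\mathcal C_{k,j+a}$, the coefficient of $\omega_{kcj}$ in $\hat y_j-\theta_1(j/m)$ is $\kappa\tau_ke_{kc}(w^{(j)})/12$. Every $c$ belongs to this set for at least one shift. Independence and (7) give
$$R\ge\frac{c\kappa^2}{m(2m+1)}\,E\sum_{j=1}^m\sum_{k\in\mathcal K}\frac{m^2}{k^2}\sum_{c=0}^ke_{kc}(w^{(j)})^2\ge c\kappa^2ED_m^{\rm aff}.$$

The last claim is immediate for $k\ge m$. For $k<m$, we have $t_k(w)-1=\sum_cF_k(c/m)e_{mc}(w)$. This sum has at most $3m/k$ nonzero terms, and the Cauchy–Schwarz inequality applies. ∎

The final lemma is deterministic. It is where the exponents arise.

**Lemma B.3.** *Let $(\beta,s)$ be $(1,s_q)$ or $(1/2,2^q-1)$. Let $M>N^{\rho(s)}$ be a power of 16. Let $\mathcal K$ be the set of powers of two in $[M^{1/2},M]$, and put $p=|\mathcal K|$ and $\zeta=1/(8q!\,p)$. Suppose that linear functionals $(t_k)_{k\in\mathcal K}$ on a vector space $\mathcal V$ have the following properties.*

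*(i) For each $K\in\mathcal K$ with $K\le M^{3/4}$, some $w\in\mathcal V$ satisfies*
$$|t_k(w)-1|\le\zeta\quad(k\le2K),\qquad k\,t_k(w)^2\le\zeta^2NK^2/M^2\quad(k\in\mathcal K).$$

*(ii) For each $K\in\mathcal K$ with $K<M$, some $w\in\mathcal V$ satisfies*
$$|t_k(w)-1|\le\zeta\max\{1,\ K^4/(M^3k)\}^\beta\quad(k\le2K).$$

*Then $\dim\mathcal V>q$.*

*Proof.* Suppose that $\dim\mathcal V\le q$. Write $N=M^{(3+\alpha)/2}$, so that $\alpha<1/s$. Call $1-\log_Mk$ the *deficit* of the scale $k$.

Put $\Delta_k=t_k-t_{2k}$ for $k<M$, and $\Delta_M=t_M$. A vector $w$ as in (i) or (ii) has $\sum_{k>K}\Delta_k(w)=t_{2K}(w)\ge1/2$. Therefore
$$\max_{k>K}|\Delta_k(w)|\ge1/(2p). \tag{8}$$

*Step 1: a basis.* Let $k_0=M^{1/2}$. For $l=0,\dots,q-1$, let $w^{(l)}$ be given by (i) with $K=k_l$. Let $k_{l+1}>k_l$ attain the maximum in (8). With $b_l=Nk_l^2/M^2$, property (i) gives
$$|\Delta_k(w^{(l)})|\le2\zeta\sqrt{b_l/k}\qquad(k\in\mathcal K). \tag{9}$$
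Together, (8) and (9) show that $z_l:=\log_M(b_l/k_{l+1})\ge0$. The deficits $d_l$ of the $k_l$ satisfy $d_{l+1}=2d_l-(1+\alpha)/2+z_l$. Hence
$$d_l=d_l(\alpha)+\sum_{j<l}2^{l-j-1}z_j. \tag{10}$$
Since $\alpha<1/(2^q-1)$, we have $d_l\ge1/4$ for $l\le q-1$. By induction, each use of (i) is therefore legitimate.

For a set $S$ of $q$ scales, let $\mathcal D(S)$ be the absolute determinant of the matrix $(\Delta_k(w^{(l)}))_{0\le l<q,\,k\in S}$. Take $S=\{k_1,\dots,k_q\}$ and divide each row by its diagonal entry. In absolute value, the entries above the diagonal are then at most one, and those below it are at most $4p\zeta=1/(2q!)$. So $\mathcal D(S)\ge(2p)^{-q}/2$, and the $w^{(l)}$ form a basis of $\mathcal V$.

*Step 2: a volume constraint.* Call a pair $(S,u)$ with $u\in\mathbb R$ *admissible* if
$$\mathcal D(S)^2\ge\frac{(2p)^{-2q}}4\,M^{-u}\,\frac{\prod_{l<q}b_l}{\prod_{k\in S}k}.$$
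By Step 1, the pair $(\{k_1,\dots,k_q\},\ \sum_lz_l)$ is admissible. By (9), every $S$ satisfies
$$\mathcal D(S)^2\le(q!)^2(2\zeta)^{2q}\,\frac{\prod_{l<q}b_l}{\prod_{k\in S}k}.$$
Our choice of $\zeta$ thus forces $u\ge0$ in every admissible pair.

*Step 3: an exchange.* Let $(S,u)$ be admissible, with deficits $a_1>\dots>a_q=d>0$. Take $w$ from (ii) with $K=\max S$. Take $k'>K$ from (8), and let $d'$ be its deficit. Since $\mathcal D(S)\ne0$, we can write $\Delta_{k'}=\sum_{k\in S}c_k\Delta_k$ on $\mathcal V$.

If $k\in S$ has deficit $a_i$, then $|\Delta_k(w)|\le2\zeta M^{\beta(a_i-4d)_+}$. By (8), some such $k$ has $|c_k|\ge M^{-\beta(a_i-4d)_+}$. Replace this $k$ by $k'$ to obtain $S'$. Then $\mathcal D(S')=|c_k|\mathcal D(S)$. So $(S',u')$ is admissible, where $u'$ is defined by
$$d'-u'=a_i-2\beta(a_i-4d)_+-u. \tag{11}$$
Each exchange increases $\max S$, so exchanges cannot continue forever. We reach a contradiction by showing that $d$ is positive initially and stays positive.

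*Step 4: a potential.* First let $\beta=1/2$. By (10), initially $d-u\ge d_q(\alpha)>0$. By (11),
$$d'-u'=\min\{a_i,4d\}-u\ge d-u .$$
Since $u\ge0$ throughout, $d$ stays positive.

Now let $\beta=1$ and $x=x_q$. Define
$$\Sigma=\sum_{l=1}^{q-1}x^{-l}a_l,\qquad\Phi=d-u-\Sigma .$$
By (10), the coefficient of $z_j$ in the initial value of $\Phi$ is
$$2^{q-j-1}-1-\sum_{l=j+1}^{q-1}x^{-l}2^{l-j-1}\ge0 .$$
Lemma A.2 then gives $\Phi\ge(1-\sigma)(1-\alpha s_q)/2>0$ initially. In particular, $d>0$ initially.

Let $\Sigma_i$ be the value of $\Sigma$ after an exchange that removes $a_i$. Then $0\le\Sigma_i\le\Sigma$. If $a_i\le4d$, then (11) gives $\Phi'=a_i-u-\Sigma_i\ge\Phi$.

Suppose instead that $a_i>4d$. We have
$$\Sigma_i-\Sigma_1=\sum_{l<i}x^{-l}(a_l-a_{l+1})\le a_1-a_i,\qquad a_1+\Sigma_1=x\Sigma+x^{1-q}d .$$
Using (11) and $x+x^{1-q}=8$, we obtain
$$\Phi'-\Phi=7d+\Sigma-(a_i+\Sigma_i)\ge(x-1)(d-\Sigma)\ge(x-1)\Phi>0 .$$
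In both cases $d'\ge\Phi'\ge\Phi>0$. This is the required contradiction. ∎

**Proof of the lower bounds in Theorem 2.** Take $(\beta,s)=(1/2,2^q-1)$ for part (a) and $(\beta,s)=(1,s_q)$ for part (b). Let $M$ be the smallest power of 16 exceeding $N^{\rho(s)}$. Take $\mathcal K$ and $\zeta\asymp1/\ell$ as in Lemma B.3. Suppose that $R\le c_1\ell^{-8}/M$ for a small constant $c_1$.

For $K\in\mathcal K$, put $m=K^2/M$ and $n=K^4/M^3$. We use $D_{m,m}$ when $K\le M^{3/4}$ and $D_{m,n}$ when $K\ge M^{3/4}$. For part (a), we also use $D_m^{\rm aff}$ for every $K$. These are $O(\ell)$ quantities. Apply Lemmas B.1 and B.2, (6) and Markov's inequality. For large $N$, there is a realization on which $N_k\le C\ell N/k$ for all $k\in\mathcal K$, and each of these quantities is at most
$$D:=Cc_1\ell^{-3}/M .$$
We verify (i) and (ii) on this realization.

For (i), let $w$ attain $D_{m,m}$. Here $m\le k$ for all $k\in\mathcal K$. By (6),
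$$|t_k(w)-1|\le\sqrt{DM}\,\frac kK,\qquad k\,t_k(w)^2\le C\ell NmD=C\ell DM\,\frac{NK^2}{M^2}.$$
Thus (i) holds if $c_1$ is small.

For (ii) with $\beta=1$, first let $K\ge M^{3/4}$. Then
$$\frac{\tau_k^2}n=\frac1M\min\Big\{\frac kn,\ 1,\ \frac Kk\Big\}^2 .$$
So a minimizer of $D_{m,n}$ has $|t_k(w)-1|\le2\sqrt{DM}\max\{1,n/k\}$ for $k\le2K$. For $K<M^{3/4}$, use the vector obtained at $K=M^{3/4}$, where $n=1$.

For (ii) with $\beta=1/2$, Lemma B.2 gives a vector with $\{t_k(w)-1\}^2\le3DM\max\{n/k,\ k^2/K^2\}$.

In either case, (ii) holds if $c_1$ is small. Lemma B.3 now gives $\dim\mathcal V>q$, which is impossible. Therefore $R>c_1\ell^{-8}/M\ge c\,\ell^{-8}N^{-\rho(s)}$. ∎
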